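# Blocking flows in networks with cycles

Claude

*Autonomous unpublished manuscript*

Two algorithms are given for finding a blocking flow, and for cancelling all cycles of a flow, in an $n$-node network that need not be acyclic. The first is deterministic and takes $O(n^2)$ time when the ratio of the largest capacity to the smallest is polynomial in $n$. The second is randomized, accepts arbitrary real capacities, and takes $O(n^2\log\log n)$ expected time.

**1.** Karzanov's preflow method [1] finds a blocking flow in a layered network in $O(n^2)$ time. The note [2] extends this to acyclic networks. We ask whether acyclicity can be dropped as well.

The method itself depends on acyclicity: without a topological order, a small excess can go around a cycle any number of times. The $O(m\log(n^2/m))$ algorithm of Goldberg and Tarjan [3], where $m$ is the number of arcs, also requires an acyclic network. For general networks, the best bound known to us is $O(m\log n)$, by the cycle-cancelling procedure of Sleator and Tarjan [4]. On dense networks this is $O(n^2\log n)$. Recent maximum and minimum-cost flow algorithms [5, 6] also apply, with subpolynomial or polylogarithmic overhead. Kang and Payor [7] reach $O(n^2)$ in the related problem where a cycle may use its arcs in either direction.

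Let $G=(V,A)$ be a digraph without loops or parallel arcs, with positive capacities $c$. Opposite arcs are allowed. A *circulation* is a function $0\le f\le c$ whose inflow equals its outflow at every node. We call $r=c-f$ its *remainder*, and call $f$ *blocking* if every directed cycle contains a saturated arc, that is, an arc with $r=0$. Finding a blocking circulation solves two other problems.

(a) *Blocking $s$–$t$ flow.* Delete the arcs entering $s$ or leaving $t$, saturate and remove the arc $(s,t)$ if it exists, and identify $s$ with $t$. A blocking circulation then gives a flow that saturates an arc of every $s$–$t$ path. This flow may contain cycles.

(b) *Cancelling the cycles of a flow $g$.* Take $g$ as the capacity function. The remainder is an acyclic flow, bounded by $g$, with the same excesses as $g$.

Additions, subtractions and comparisons of reals, and multiplications by powers of two, have unit cost. Put $\gamma=1/200$.

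**Theorem 1.** *If the capacities are reals in $[1,U]$, a blocking circulation can be found deterministically in time*
$$O\big((m+n^{2-\gamma})\log_n(nU)\big).$$
*For $U=n^{O(1)}$ this is $O(n^2)$, and it is $O(m)$ if also $m\ge n^{2-\gamma}$. For integer capacities, on a word RAM with words of at least $\log_2(nU)$ bits, the time can be made $O(n^2+n^{2-\gamma}\log U)$. This is $O(n^2)$ for capacities of up to $n^\gamma$ bits.*

**Theorem 2.** *For arbitrary real capacities, a blocking circulation can be found by a Las Vegas algorithm in $O(n^2\log\log n)$ expected time.*

Both algorithms are exact and preserve integrality. We do not obtain $O(n^2)$ for unrestricted real capacities. The constants in Theorem 1 are very large and have not been optimized.

The first algorithm replaces a group of arcs by one arc and repairs the resulting errors at the end of a stage. The second confines most of its work to a region of polylogarithmic size. Several ingredients are borrowed. Lemma 2 is a counting argument of the kind used in [8, 9]. The choice of heads in Section 3 is greedy vector balancing [10], and shifts along alternating cycles are used for sparsification in [11]. The word-parallel search for arcs follows [12]. Dynamic trees of bounded size appear in [3], and our clusters are a variant of Frederickson's [13].

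**2. The basic procedure.** We use *dynamic trees* [4, 13]. They maintain a forest of $N$ nodes, directed toward its roots, with $O(1)$ values on each arc. In $O(\log N)$ time one can link, cut, find a root, read a value, add a constant along a path to a root, or find the first arc of minimum value on such a path. With topology trees [13], a whole forest can also be built or read out in $O(N)$ time.

The following is essentially the procedure of [4]. Initially all nodes are *alive*. Each node has at most one *active* outgoing arc, and the active arcs form a forest $F$, initially empty. A live node $z$ is fixed, and is replaced only when it dies. In one step, the root $v$ of the tree containing $z$ asks for an arc to a live node.

(P1) If no arc is offered, $v$ dies and the active arcs entering it are discarded.

(P2) If the offered arc $e=(v,w)$ leads to another tree, it becomes active.

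(P3) Otherwise $e$ closes a cycle. Send the minimum remainder around this cycle and discard one arc whose remainder is now zero. We say that this arc is *used up*. If it is not $e$, then $e$ becomes active.

The procedure ends when all nodes are dead. Number the nodes in reverse order of death, and call $(i,j)$ *backward* if $i>j$. Thus the head of a backward arc is alive when its tail dies.

In the *plain* procedure, a node is offered its arcs one after another, skipping those with dead heads. All backward arcs are then used up, so the circulation is blocking.

**Lemma 1.** *If $T$ arcs are used up, at most $2T+n\sqrt{2T+2}$ arcs are offered. Apart from choosing the offers, the procedure takes $O((T+n\sqrt{T+1})\log n)$ time.*

*Proof.* At most $2T$ arcs are used up or become active in (P3). Every other offered arc becomes active in (P2) and is discarded in (P1). The steps (P3) divide the run into $T+1$ periods. Suppose that $L_i$ of these other arcs become active in period $i$.

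Step (P2) puts $w$ on the path from $z$ to its root. Within a period, a node leaves this path only by dying. Hence the $L_i$ arcs have distinct heads, and the $j$th of them to be discarded is active at $j$ or more deaths. There are $n$ deaths and at most $n$ active arcs at each. Therefore $\sum_i L_i^2/2\le n^2$, and Cauchy–Schwarz gives $\sum_iL_i\le n\sqrt{2T+2}$.

Each offered arc and each death accounts for $O(1)$ tree operations. ∎

**Lemma 2.** *Suppose that, for some numbering of the nodes, the backward arcs have total capacity at most $\Psi$. Then a circulation exceeds $\delta>0$ on at most $n\sqrt{8\Psi/\delta}$ arcs.*

*Proof.* Conservation gives $\sum f(i,j)(j-i)=0$, whence $\sum f(i,j)|j-i|\le2n\Psi$. At most $2n$ arcs have any given length $|j-i|$. So any $H$ arcs have total length at least $H^2/(4n)$. If $f>\delta$ on all of them, then $\delta H^2/(4n)\le2n\Psi$. ∎

**3. Description of the first algorithm.** Let $\lambda$ be the largest power of two with $\lambda^{22}\le n$. We assume $\lambda\ge32$, since otherwise $n$ is bounded and the plain procedure suffices. Put
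$$p=\lambda^{14},\qquad K=2\lambda^{18}.$$
Since $n<(2\lambda)^{22}$, we have $p\ge\sqrt n$. Divide $V$ once and for all into *zones* of $\lambda^{12}$ nodes, and the zones into *blocks* of $\lambda$ nodes. The last zone and the last block may be smaller.

The algorithm works in *stages*. Each stage finds a circulation $f\le r$ and subtracts it from the current remainder $r$. It starts with a numbering of the nodes and a power of two $\delta$ such that

(C) the total remainder of the backward arcs is at most $n^2\delta/\lambda$.

Initially $r=c$, the numbering is arbitrary, and $\delta$ is the least power of two not below $\lambda U$.

Within a stage, $r$ denotes the remainder at its start. An arc is *heavy* if $r>\delta$, *medium* if $\delta/\lambda^2<r\le\delta$, and *light* otherwise. Light arcs are ignored during the stage. For each block $B$ we keep the following data.

(i) A number $D(v)$ for each $v\in B$, initially zero.

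(ii) A list $L(v,w)$ of nodes for each ordered pair of distinct $v,w\in B$, initially empty.

(iii) An undirected forest on $B$, initially without edges, whose components are called *classes*. As soon as $L(v,w)$ and $L(w,v)$ both have at least $K$ members, the edge $\{v,w\}$ is added, unless $v$ and $w$ are already in one class.

*Offering.* We run the basic procedure. A node $u$ is first offered its heavy arcs, skipping those with dead heads. After that it visits zones one at a time. It may enter any zone that it has not visited and that currently has fewer than $p$ visitors. If no such zone exists, $u$ is offered nothing and dies.

Inside a zone, $u$ treats each block once. It leaves the zone when it asks for an arc and no block remains. To treat a block $B$, let $S$ be the set of live $v\in B$ such that $(u,v)$ is medium. These arcs form a *group*. If $S$ is empty, $u$ passes to the next block. Otherwise there are two cases.

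(O1) *$S$ lies in one class.* Choose $v^*\in S$ with the largest $D(v^*)$. Offer a *merged* arc $(u,v^*)$ of capacity $M=\sum_{v\in S}r(u,v)$. Add $r(u,v)$ to $D(v)$ for every $v\in S$, and then subtract $M$ from $D(v^*)$.

(O2) *$S$ contains nodes $v,w$ of different classes.* By (iii), they can be named so that $|L(v,w)|<K$. Offer the *test* arc $(u,v)$ with capacity $r(u,v)$. If it is later used up, append $u$ to $L(v,w)$ at that moment.

In both cases, nothing more is offered from this group. The procedure produces a circulation $g$ on the offered arcs and a new numbering of the nodes.

*Restoring.* Put $f=g$ on the offered heavy arcs and the test arcs. Distribute the flow of each merged arc over its group, filling the arcs one after another up to $r$. Put $f=0$ elsewhere.

Now $0\le f\le r$, and $f$ has the same outflow as $g$ at every node. Let $E(v)$ be the inflow of $f$ at $v$ minus the inflow of $g$. A merged arc contributes to $E$ a vector of sum zero supported on its set $S$. Hence $E$ sums to zero on each final class.

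We can therefore cancel $E$ by moving inflow along the edges of the forests (iii). The amount to be moved along an edge is the sum of $E$ on one side of that edge. To move inflow from $v$ to $w$, go through the nodes $u\in L(v,w)$. For each of them $f(u,v)=r(u,v)$ and $f(u,w)=0$, so up to $\min\{r(u,v),r(u,w)\}$ can be shifted from the first arc to the second. Outflows do not change. Different list entries belong to different groups, so the shifts do not interfere.

**Lemma 3.** *The lists suffice for these shifts. Consequently the final $f$ is a circulation with $f\le r$.*

*Proof.* Fix a block $B$ and restrict all vectors to it. At any time, at most $p$ merged or test arcs entering $B$ are outstanding, because their tails are visitors of its zone. An offered arc that is not used up is discarded at the death of its head. Hence
$$\text{at most }\lambda p\text{ merged or test arcs entering }B\text{ are not used up.}\tag{1}$$

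Let $x$ be the vector added to $D$ in (O1). The choice of $v^*$ gives
$$\langle D,x\rangle=\sum_{v\in S}r(u,v)\big(D(v)-D(v^*)\big)\le0.$$
Also $\|x\|_2^2\le2M^2\le2\lambda^2\delta^2$. At most $n$ groups enter $B$. So at the end $\|D\|_2^2\le2n\lambda^2\delta^2$, and
$$\|D\|_1\le\sqrt{2n\lambda}\,\lambda\delta\le2\lambda^2p\delta.$$

A merged arc that is used up contributes the same vector to $D$ and to $E$. For any other merged arc, the two contributions differ by at most $2\lambda\delta$ in the 1-norm. By (1), $\|E\|_1\le4\lambda^2p\delta$.

The amount moved along an edge is at most $\|E\|_1/2\le2\lambda^{16}\delta$. The relevant list has at least $K$ members, each able to shift more than $\delta/\lambda^2$. Since $K\delta/\lambda^2=2\lambda^{16}\delta$, this is enough. ∎

**Lemma 4.** *After the stage, (C) holds for the new numbering with $8\delta/\lambda$ in place of $\delta$.*

*Proof.* Call a group *incomplete* unless it gave a merged arc that was used up. All arcs of the other groups are saturated by $f$.

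A test arc is offered only while its list has fewer than $K$ members, and at most $p$ such arcs are outstanding. So no list grows beyond $K+p$. By (1), the number of incomplete groups entering a block is at most
$$\lambda p+\lambda^2(K+p)\le4\lambda^{20}\le4n/\lambda^2.$$
A group has at most one arc entering any given node. Thus the incomplete groups contain at most $4n^2/\lambda^2$ arcs altogether.

When $u$ dies, each zone that it has not visited has $p$ visitors. There are at most $n/p$ such zones, and they contain at most $n/\lambda^2$ nodes.

Consider an arc $(u,v)$ that is backward in the new numbering. Its head was alive throughout the life of $u$. If it is heavy, it was used up. If it is medium, it is saturated unless it belongs to an incomplete group or enters a zone that $u$ did not visit. Counting the light arcs too, the backward arcs retain at most
$$\frac{4n^2}{\lambda^2}\,\delta+\frac{n^2}{\lambda^2}\,\delta+n^2\frac{\delta}{\lambda^2}\le\frac{n^2}{\lambda}\cdot\frac{8\delta}{\lambda}.\qquad∎$$

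After each stage we replace $\delta$ by $8\delta/\lambda$. Once $\delta<1$, we run the plain procedure on the arcs with positive remainder. The sum of all circulations found is then blocking.

**4. Running time of the first algorithm.** We prove Theorem 1. Since $\lambda/8\ge\lambda^{2/5}$ and $\lambda=\Theta(n^{1/22})$, the number of stages is $\sigma=O(\log_n(nU))$.

Consider one stage. If a heavy arc is used up, the circulation $f\le r$ exceeds $\delta$ on it. By (C) and Lemma 2, there are at most $3n^2/\sqrt\lambda$ such arcs. There are $O(n^2/\lambda)$ merged and test arcs. By Lemma 1, the number of offers is
$$O(n^2\lambda^{-1/4})=O(n^{2-1/88}),$$
and the tree operations take $O(n^{2-1/88}\log n)$ time.

Classifying the arcs, sorting them into groups, scanning them and restoring take $O(m+n^2/\lambda)$ time. A node searches for a zone $O(n/\lambda^{12})$ times, each time by a scan of all zones. This costs $O(n^3/\lambda^{24})=O(n^2/\lambda^2)$ in total. Thus a stage takes $O(m+n^{2-\gamma})$ time.

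If a stage changes the remainder of an arc but leaves it positive, that arc is an offered heavy arc or lies in an incomplete group. Hence
$$\text{each stage changes }O(n^{2-1/88})\text{ remainders to positive values.}\tag{2}$$

In the final plain run, a used-up arc either still had its original capacity, which is at least $1>\delta$, or was counted in (2) at some stage. By Lemma 2 and (2), $T=O(\sigma n^{2-1/88})$. Lemma 1 bounds the time of this run by $O(m+\sigma n^{2-1/176}\log n)$. This proves the first bound.

Now let the capacities be integers, and let a word have $b\ge\log_2(nU)$ bits. Keep the heavy arcs in a bit matrix and the live nodes in a bit vector. The leading bit of a word can be found in constant time [14]. So skipping heavy arcs with dead heads costs $O(n^2/b+n)$ per stage, plus $O(1)$ per offer.

Keep the other arcs with positive remainder in buckets according to $\lceil\log_2r\rceil$. The thresholds are powers of two, so the medium arcs and the newly heavy arcs are read off from whole buckets. Radix sorting puts the medium arcs into groups.

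While its remainder is unchanged, an arc becomes heavy at most once and is medium in $O(1)$ stages. By (2), the total work on these arcs is $O(m+\sigma n^{2-\gamma})$. Since $\sigma=O(b)$, the whole algorithm takes $O(n^2+n^{2-\gamma}\log U)$ time. ∎

**5. Description of the second algorithm.** We again use steps (P1)–(P3), now on the original arcs and at any convenient root. The arcs are stored in a matrix. An arc is *deleted* when it is used up or when its head dies. Let $d(v)$ be the number of undeleted arcs leaving $v$.

We may also *release* an active arc, which then leaves $F$ but can be offered again. A node dies only when $d(v)=0$, so the result is always blocking. Dead nodes stay in $F$ as isolated roots.

Assume that $n$ is large, and put $k=\lceil\log_2n\rceil$. A node is *dense* if $d(v)\ge n/k$, and *sparse* otherwise. We keep a set of nodes called *ports* and a partition of $V$ into *clusters* such that

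(K) a cluster has at most $k$ nodes and at most one port, and all active arcs leaving it have the same head, which is a port.

**Lemma 5.** *Let $W\subseteq V$ contain at most $j$ ports, including the heads of all active arcs entering $W$. Suppose that the active arcs leaving $W$ end at no more than $j$ nodes, all of them ports. Then, adding ports in $W$, one can divide $W$ in linear time into $O(|W|/k+j+1)$ clusters satisfying (K).*

*Proof.* Work in the forest induced on $W$. Going from the leaves to the roots, mark a node if more than $k$ nodes, itself included, reach it without meeting an earlier marked node. This marks at most $|W|/k$ nodes. Mark the given ports too. Then close the marked set under nearest common ancestors, which at most doubles it.

Make each marked node a port and a cluster by itself. Each component of the unmarked nodes has at most $k$ nodes. At most one active arc enters it, since the tails of two such arcs would be marked nodes with an unmarked nearest common ancestor. If an arc enters the component, make the component a cluster and the head of that arc a port.

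Sort the other components by the head of their leaving arc, treating those with no such arc as one further type. Pack the components of each type greedily into clusters of at most $k$ nodes. There are $O(|W|/k+j+1)$ types, and two consecutive clusters of one type hold more than $k$ nodes. ∎

The *spine* of a port is its path in $F$ up to the first node outside its cluster, or up to a root if that comes first. A port is *passable* if its spine leaves the cluster and all arcs of the spine have sparse tails.

We keep a dynamic forest $\mathcal T$ on the ports. Each passable port is linked to the end of its spine by an arc whose value is the least remainder on that spine. Flow sent along a whole spine is recorded only in $\mathcal T$. When the cluster is next needed, the decrease of that value is subtracted from the arcs of the spine in $O(k)$ time.

A *rebuilding* reads out all remainders, forgets the ports, applies Lemma 5 to $V$ and constructs $\mathcal T$. It takes $O(n)$ time, since there are $O(n/k)$ ports. Fix a constant $\kappa$ such that it leaves at most $\kappa n/(2k)$ clusters, and put
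$$h=\lceil24\kappa k\ln n\rceil.$$

The algorithm works in *rounds*. During a round, the labels dense and sparse keep their values from its start. Some clusters, together with their nodes, become *open*, and the others remain *closed*. An open port is cut from its parent in $\mathcal T$.

A *stretch* is a selected path in $\mathcal T$ that leads through closed ports to an open port. We maintain the following condition.

(I) Every active arc leaving an open node ends at an open node or at the first port of a stretch. No closed port lies on two stretches.

A second dynamic forest $\mathcal H$ contains the active arcs leaving open nodes, and one arc for each stretch, valued at its least remainder. By (I), paths in $\mathcal H$ represent the corresponding paths in $F$, and different arcs of $\mathcal H$ represent disjoint sets of arcs.

Flow sent along a stretch is passed to $\mathcal T$ when the stretch is split or the round ends. Each arc of $\mathcal T$ also carries a flag showing whether it lies on a stretch, and the number of that stretch. Both are maintained by path additions.

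*Opening.* A closed cluster $C$ is opened as follows.

Suppose first that the port of $C$ lies on a stretch. Remove its spine from the stretch. One remaining part ends at this port, and the other starts at the common head of the arcs leaving $C$. Either part may be empty. Condition (I) is preserved.

Otherwise declare $C$ open. If no active arc leaves it, we are done. If some do, let $y$ be their common head. Follow $\mathcal T$ from $y$ to the first port $q$ that is open, lies on a stretch, or is not passable. The path from $y$ to $q$, if nonempty, becomes a stretch. It remains to make $q$ open.

If $q$ is closed and lies on an older stretch, open its cluster as in the first case. If $q$ is closed and not passable, let $C'$ be its cluster, and let $x\in C'$ be the first node on its spine that is dense or a root. Release the active arc of $x$, if there is one. The nodes that reach $x$ within $C'$ include $q$, and no active arc leaves this set. Declare it an open cluster. The rest of $C'$ stays closed, has no port, and satisfies (K).

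Thus one opening opens at most two clusters and releases at most one arc, whose tail is dense. It takes $O(k+\log n)=O(k)$ time, apart from $O(k)$ changes to $\mathcal H$.

*Sampling.* At the start of a round all clusters are closed, and their number $a$ satisfies $n/k\le a\le\kappa n/k$. Choose $h$ of them uniformly without replacement. Write their nodes in an array $Q$ of length $hk$, padded with blanks. For a dense node $v$ put
$$\mu_v=h\,d(v)/a,$$
using the present value of $d(v)$.

Open the clusters containing the nodes of $Q$, and the cluster of one live node. This needs $O(h)$ openings, since a cluster is split at most once. Then build $\mathcal H$ in $O(hk)$ time.

*Cancelling.* Perform steps at live roots of $\mathcal H$. These are open nodes and are roots of $F$.

A dense root $v$ probes independent random positions of $Q$ until it finds $w$ such that $(v,w)$ is an undeleted arc. This arc is offered.

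A sparse root $v$ is offered the first undeleted arc $(v,w)$ of its row, and the cluster of $w$ is opened if it is closed. We call this offer a *sparse event*. If the row has no undeleted arc, $v$ dies.

In (P3), the minimum may be found on an arc of $\mathcal H$ that represents a stretch. We then use $\mathcal T$ to find a spine attaining it, and open the cluster of that spine. This exposes the arc to be deleted, whose tail is sparse. This too is a *sparse event*.

The round ends as soon as one of the following has happened.

(E1) A node has died.

(E2) There have been at least $h$ sparse events in the round.

(E3) A dense node $v$ has lost at least $\mu_v/4$ arcs in the round.

(E4) A dense root has made $hk$ unsuccessful probes in a row.

*Closing.* A round opens $O(h)$ clusters. Read out $\mathcal H$, pass the flows on the stretches to $\mathcal T$, and clear the stretches. Apply Lemma 5 to the set of open nodes, with $j=O(h)$. The old ports remain ports, so the closed clusters and their arcs in $\mathcal T$ stay valid. Insert the $O(h)$ new spines into $\mathcal T$ where they are passable. All this takes $O(hk)$ time.

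If a node has died, delete the arcs entering it, update the degrees and rebuild. Rebuild also if there are more than $\kappa n/k$ clusters. Apart from deaths, only open nodes lose arcs, so the information stored for closed clusters remains correct.

**6. Running time of the second algorithm.** Call the sample *good* if, at the start of the round, every dense $v$ has at least $\mu_v/2$ undeleted arcs into $Q$.

**Lemma 6.** *Whatever happened before, the sample is good with probability at least $1-n^{-2}$. With a good sample, each probe by a dense root $v$ succeeds with probability at least*
$$\frac1{4\kappa}\max\Big\{\frac{d(v)}n,\frac1k\Big\}.$$

*Proof.* The number of undeleted arcs from $v$ into $Q$ is a sum of $h$ terms in $[0,k]$, sampled without replacement. Its mean is $\mu_v\ge h/\kappa\ge24k\ln n$. The Chernoff bound applies to such samples [15]. It shows that the sum is below $\mu_v/2$ with probability at most $e^{-\mu_v/(8k)}\le n^{-3}$. A union bound gives the first claim.

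With a good sample, at least $\mu_v/4$ of these arcs remain until (E3) occurs. A probe therefore succeeds with probability at least $\mu_v/(4hk)\ge d_0/(4\kappa n)$, where $d_0$ is the degree of $v$ at the start of the round. Finally, $d_0\ge\max\{d(v),n/k\}$. ∎

**Lemma 7.** *The expected number of rounds is $O(n^2\log k/(hk))$.*

*Proof.* There are $n$ rounds of type (E1).

A sparse node stays sparse, and its arcs are never released. Each of its fewer than $n/k$ remaining arcs thus accounts for at most two sparse events. There are at most $2n^2/k$ sparse events in all, and at most $2n^2/(hk)$ rounds of type (E2).

A round of type (E3) multiplies the degree of a dense node by at most $1-hk/(4\kappa n)$. This degree starts below $n$, and the node is dense only while the degree is at least $n/k$. So one node ends $O(1+n\log k/(hk))$ rounds in this way. Since $hk=O(\log^3n)$, the number of rounds of the first three types is always within the claimed bound.

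A round involves $O(hk)$ nodes of $\mathcal H$, and hence has $O((hk)^2)$ steps. With a good sample, $hk$ successive probes all fail with probability at most $e^{-h/(4\kappa)}\le n^{-6k}$. So a round ends by (E4) with conditional probability at most $1/2$. These rounds at most double the bound in expectation. ∎

*Proof of Theorem 2.* Sampling and closing cost $O(hk)$ per round. By Lemma 7, this is $O(n^2\log k)$ in expectation.

The rebuildings after deaths cost $O(n^2)$. A round adds $O(h)$ clusters, so any other rebuilding comes $\Omega(n/(hk))$ rounds after the previous one. It therefore costs $O(hk)$ per round, amortized.

A round releases $O(h)$ arcs. Thus the total number $\rho$ of releases has expectation $O(n^2\log k/k)$. Every offered arc is later deleted or released, so there are $O(n^2+\rho)$ steps. The forest $\mathcal H$ has $O(hk)$ nodes, and an operation on it costs $O(\log k)$. The steps thus cost $O(n^2\log k)$ in expectation.

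The openings at sparse events cost $O(k\log k)$ each, or $O(n^2\log k)$ in total. The rows of sparse nodes are scanned by pointers that only advance, in $O(n^2)$ time altogether.

It remains to count the probes. A round makes $O((hk)^3)$ probes in any case, so bad samples contribute $o(1)$ per round in expectation. A search ended by (E4) costs $hk$ and is charged to its round.

With a good sample, a search by $v$ takes $O(\min\{n/d(v),k\})$ expected probes by Lemma 6. Between two successful searches by $v$, either $d(v)$ decreases or an arc of $v$ is released. The expected number of these probes is therefore
$$O\Big(n\sum_{d=1}^n\min\{n/d,k\}+k\,\mathbb E\rho\Big)=O(n^2\log k).$$
Since $k=\lceil\log_2n\rceil$, the theorem follows. ∎
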